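# Parallel and Sequential Training of the Variant Support Vector Machine: Bounded Switching Versus Universal Computation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Penalizing the bias of the support vector machine (SVM) leaves a dual problem with box constraints only. Its multipliers can be updated all at once, as in a projection neural network, or one at a time, as in successive overrelaxation. We prove that the two schemes treat the set of support vectors in opposite ways. In the parallel scheme with a constant step of at most half the inverse curvature, this set changes a number of times bounded by a function of the number of samples alone. The bound does not depend on the kernel, the penalties, the step, or the initial point, and it needs neither strict complementarity nor convexity. It follows from a general theorem on iterated gradients of convex piecewise quadratic functions, which also covers gradient projection on polyhedra, iterative soft thresholding, and gradient descent on smooth piecewise quadratic losses. In contrast, the sequential scheme simulates a universal Turing machine on one fixed, strictly convex training problem.**

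***Index Terms*—Active set, coordinate descent, gradient projection, recurrent neural network, support vector machine (SVM), undecidability.**

## I. Introduction

The combinatorial part of training an SVM is to find its support vectors. Once it is known which multipliers lie at their bounds, only linear conditions remain. It is therefore natural to ask how often a solver can change its mind about them.

Consider $l$ samples with labels $y_i\in\{-1,1\}$ and kernel matrix $K$. Mohammadi *et al.* [1] introduced the generalized variant SVM (GVSVM), which adds $b^2/(2T)$ to the primal objective, where $b$ is the bias. Its dual is

$$\min_{u\in\Omega}\ \tfrac12u^T\hat Ku-\mathbf 1^Tu,\qquad \Omega=[0,c]^l \tag{1}$$

with $\hat K_{ij}=y_iy_j(K_{ij}+T)$. Mangasarian and Musicant [2] solved the case $T=1$ by successive overrelaxation. With unit relaxation factor, their method cycles through the updates

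$$u_i\leftarrow P_{[0,c]}\big(u_i-(\hat Ku-\mathbf 1)_i/\hat K_{ii}\big) \tag{2}$$

where $P$ denotes projection. Following Xia and Wang [3], the authors of [1] used a one-layer recurrent network instead. With the objective scaled by a gain $\gamma>0$ and with Euler step $h$, that network reads

$$v_k=P_\Omega\big(u_k-\gamma(\hat Ku_k-\mathbf 1)\big),\qquad u_{k+1}=(1-h)u_k+hv_k. \tag{3}$$

The case $h=1$ is gradient projection. A central aim of [1] was a guarantee that holds for every dataset.

Luo and Tseng [4] proved linear convergence of such methods, at a rate that depends on the data. Burke and Moré [5] studied finite identification of the active constraints under nondegeneracy, and Nutini *et al.* [6] bounded the identification time in terms of the conditioning and the complementarity margin. For degenerate problems, Garrigos *et al.* [7] and Díaz *et al.* [8] obtained identification results that leave the status of the degenerate coordinates free.

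In control theory, criteria for finitely many switchings of a given conewise linear system appear in [9] and [10]. Shen [11] bounded the switchings on a finite time interval under perturbations of the data. For gradient flows, the finiteness conjecture stated in [12] was recently proved [13], [14]. Those theorems concern continuous time, whereas an iteration can jump over many regions in one step. We know of no published bound for (3) that is free of the data.

This paper makes three contributions.

1) Every orbit of a piecewise affine gradient map, as defined in Section II, consists of boundedly many affine stretches. The bound is uniform in the data.
2) Consequently, the support vectors of (3) change a number of times bounded in terms of $l$ alone whenever $\gamma\|\hat K\|\le1/2$ and $h\in(0,1/2]\cup\{1\}$. The constant $1/2$ can be replaced by any number below 1, and the bound on $\gamma\|\hat K\|$ by none above 1.
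3) For (2), it is undecidable whether a given sample ever becomes a support vector, even on one fixed problem with $\hat K\succ0$.

Section II introduces the class of iterations, and Section III proves the uniform bound. Section IV applies it to the network and treats the sequential method. Section V gives examples, and Sections VI and VII contain the discussion and the conclusion.

## II. Piecewise Affine Gradient Maps

### A. Formulation

*Definition 1:* An $(n,m,\kappa)$-*map* is the gradient of a convex $C^1$ function $\phi$ on $\mathbb R^n$ with the following properties. The space is covered by $m$ full-dimensional polyhedra, called *cells*. On cell $\sigma$, the function $\phi$ equals a quadratic polynomial $\phi_\sigma$. The nonzero eigenvalues of $A_\sigma=\nabla^2\phi_\sigma$ lie in $[1/\kappa,\kappa]$.

An *orbit* is a sequence with $x_{k+1}=\nabla\phi(x_k)$. A *stretch* is an interval of indices on which $x_{k+1}=\nabla\phi_\sigma(x_k)$ for one $\sigma$.

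The number $\kappa$ is not a condition number of the optimization problem. Eigenvalues may be arbitrarily close to 1 and to each other, and cells may be arbitrarily thin.

### B. First-Order Methods

*Proposition 1:* Let $0<\vartheta<1$ and $\kappa=1/(1-\vartheta)$. After a linear change of variables, each of the following is an $(n,m,\kappa)$-map.

1) The step $x-\gamma\nabla F(x)$, where $F$ is $C^1$ and quadratic on each of $m$ cells, with $\gamma\|\nabla^2F\|\le\vartheta$.
2) The step $(1-h)x+h\operatorname{prox}_{\gamma g}(x-\gamma(Qx-q))$, where $Q$ is symmetric, $\gamma\|Q\|\le\vartheta$, $h\in(0,\vartheta]\cup\{1\}$, and $g$ is convex polyhedral. Here $m$ is at most the number of faces of the epigraph of $g$.

*Proof:* For 1), take $\phi=\frac12|x|^2-\gamma F$. For 2), put $W=I-\gamma Q$. In the variable $z=W^{1/2}x$, the step is

$$(1-h)z+hW^{1/2}\operatorname{prox}_{\gamma g}(W^{1/2}z+\gamma q).$$

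The proximal map is the gradient of a convex function. It has at most one cell per face, and its Jacobian there is an orthogonal projection $\Pi$. The nonzero eigenvalues of $W^{1/2}\Pi W^{1/2}$ are those of $\Pi W\Pi$, which lie in $[1-\vartheta,1+\vartheta]$. ■

## III. Theoretical Study of the Orbits

*Theorem 1:* There is a number $N(n,m,\kappa)$ such that every orbit of every $(n,m,\kappa)$-map splits into at most $N(n,m,\kappa)$ stretches.

We subtract from the orbit a best approximation by real exponentials and compare the remainder with finitely many growth rates. An energy argument shows that it can neither follow one of these rates nor stay between two of them. Energies normalized by characteristic rates, together with Łojasiewicz's length argument, are ideas taken from [12].

Suppose that the theorem fails. Then there is a sequence of maps and orbits, indexed by $\nu$, such that the $\nu$th orbit needs more than $\nu$ stretches. All objects below depend on $\nu$. Limits and the symbols $o$ and $\gg$ refer to $\nu\to\infty$, uniformly on the time interval in use. In this section, $C$ and $c$ are positive constants independent of $\nu$.

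### A. Blocks and Monomials

*Lemma 1:* From a list of $M\to\infty$ reals, one can choose a center in the list and an unbounded number of members on one side of it, whose distances to it are all zero or differ pairwise by a factor of at least 2.

*Proof:* This is clear if a value occurs $\sqrt M$ times. Otherwise, start from the set of distinct values and repeatedly pass to the most populated of eight equal parts of its convex hull. Take the center in the last set. Each set of diameter $D$ has a member at distance between $D/2$ and $D$ from the center. Keep the more frequent side. ■

Cut the orbit greedily into maximal stretches, apply Lemma 1 to their first indices, and shift the center to 0. This gives integer *marks* of one sign, no two of which lie in a stretch. For real $t$ of that sign, put $\tau=\operatorname{sgn}(t)\log|t|$. A prime denotes $d/d\tau=|t|\,d/dt$, and $q^\dagger=q'/q$.

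A *block* is an interval between two marks in which the number of marks tends to infinity. To *refine* is to pass to a subsequence of $\nu$ and a subblock. If a block is cut into boundedly many intervals, we can refine into one of them. We can also drop a slowly growing number of marks at both ends. Hence we may assume $|t|\to\infty$, and

$$q>0,\ |q^\dagger|\ge c\quad\Longrightarrow\quad q\to0\text{ or }q\to\infty\text{ after refining.} \tag{4}$$

*Definition 2:* A *monomial* is a nonzero multiple of $|t|^ae^{\lambda t}$, and $\lambda$ is its *rate*. Let $d$ be the $\tau$-distance to the ends of the block. A function is *negligible* if it is $o(1)e^{-d}$. We write $\varphi\simeq\pi$ if $\varphi=\pi(1+\omega)$ with $\omega,\omega',\omega''$ negligible.

Negligibility survives refinement, and $1/|t|$ is negligible. Let $Z$ consist of 0 and the logarithms of the nonzero eigenvalues of all $A_\sigma$. Put $Z_2=\frac12(Z+Z)$ and

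$$\mathcal V=\operatorname{span}\{t,\ e^{\lambda t}:\lambda\in Z\},\qquad \mathcal W=\operatorname{span}\{t^ae^{2\lambda t}:\lambda\in Z_2,\ a=0,\dots,3\}.$$

The space $\mathcal V$ is shift invariant. If $\varphi_1,\varphi_2\in\mathcal V$, then $\varphi_1\varphi_2$ and $t\varphi_1\varphi_2$ lie in $\mathcal W$.

By (4), we may assume that $|(\lambda-\lambda')t|$ tends to 0 or $\infty$ for all $\lambda,\lambda'\in Z_2$. The first case is an equivalence relation. Let $\bar Z\ni0$ be a set of representatives.

*Lemma 2:*

1) The space $\mathcal V$ has a basis $b_j\simeq|t|^ae^{\lambda t}$ with distinct pairs $(a,\lambda)$, where $\lambda\in\bar Z$ and $a$ is an integer in $[0,\dim\mathcal V)$. The basis can contain any prescribed $e^{\lambda_0t}$ with $\lambda_0\in Z$.
2) After refining, any given nonzero $\varphi=\sum c_jb_j$ satisfies $\varphi\simeq c_jb_j$ for some $j$.
3) For a constant $R_0$ independent of $\varphi$, every $\tau$-interval of length $R_0$ in the block contains an integer $t$ at which all $|c_jb_j|\le2|\varphi|$.

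The same holds for $\mathcal W$, with rates in $2\bar Z$.

*Proof:* List the exponents of one class, with multiplicities, as $\lambda+\delta_0,\lambda+\delta_1,\ldots$, starting with the prescribed one. By the Hermite–Genocchi formula, the divided difference of $\delta\mapsto e^{\delta t}$ at $\delta_0,\ldots,\delta_a$ is $t^a/a!$ times an average of $e^{\delta t}$ over their convex hull. Since $\max|\delta_it|$ is negligible, this gives 1).

The ratio of two terms has a logarithmic derivative of constant sign and of modulus at least $1-o(1)$. By (4), one term dominates. The other ratios decay from one end of the block at least like $e^{-d}$, and exponentially in $t$ when the rates differ. After trimming the ends, they and their first two derivatives are negligible. This gives 2).

Each ratio is within a factor $2\dim\mathcal V$ of 1 only on an interval of bounded $\tau$-length. Outside these intervals, the largest term is at most $2|\varphi|$, which gives 3). ■

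### B. Removing the Trend

*Lemma 3:* After deleting some marks, there is $\xi\in\mathcal V^n$ such that $r_k=x_k-\xi(k)$ has the following property. On no refinement is there a nonzero $\eta\in\mathcal V^n$ with $|r-\eta|=o(|\eta|)$.

*Proof:* For a mark $k$, let $I_k$ be the integers in the $\tau$-interval of length $R_0$ that starts at $k$. Discard marks for which it leaves the block. For each coordinate $i$ and each $j$, choose $\varphi\in\mathcal V$ minimizing $\max_{I_k}|x^i-\varphi|/b_j$, and let $c_{ijk}$ be its $j$th coefficient. Apply Lemma 1 successively to the lists $(c_{ijk})_k$, obtaining centers $\xi_{ij}$. Put $\xi^i=\sum_j\xi_{ij}b_j$.

Suppose that $\eta$ exists, with coefficients $\eta_{ij}$. After refining, $|\eta|\le C|\eta_{ij}|b_j$ for some $i,j$. On $I_k$, the function $\xi^i+\eta^i$ approximates $x^i$ within $o(|\eta_{ij}|b_j)$, and hence so does the minimizer. Part 3) of Lemma 2, applied to their difference, gives $c_{ijk}-\xi_{ij}=(1+o(1))\eta_{ij}$. By the choice of the centers, this cannot hold at two marks. ■

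The remainder $r$ does not vanish on a whole block. Otherwise $\xi(k+1)=\nabla\phi_\sigma(\xi(k))$ would hold for one $\sigma$ and unboundedly many $k$. A nonzero element of $\mathcal V$ has fewer than $\dim\mathcal V$ zeros, so it would hold for all $k$, and two marks would share a stretch. Let the constant $\chi_0$ be the least nonzero value of $|r_k|$ on the block. Then $|r|=o(\chi_0)$ holds on no refinement.

Consider boundedly many positive monomials, including $\chi_0$, with rates in $\bar Z$ and bounded half-integer powers. Refine so that they are ordered pointwise, their ratios have limits, and as many as possible are $\gg|r|$. We call the largest remaining member $\chi$ the *cutoff*. Then

$$\text{each member is }\le\chi\text{ or }\gg|r|+\chi,\quad\text{and }|r|=o(\chi)\text{ on no refinement.} \tag{5}$$

Put $\psi(y,t)=\phi(\xi(t)+y)-\xi(t+1)^Ty$, and define $\psi_\sigma$ likewise from $\phi_\sigma$. Then

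$$r_{k+1}=\nabla\psi(r_k,k),\qquad \nabla\psi_\sigma(y,t)=A_\sigma y+o_\sigma(t),\qquad o_\sigma\in\mathcal V^n.$$

Let $\chi_1$ be the cutoff of $\chi_0$ and the absolute values of the leading monomials of the nonzero coordinates of all $o_\sigma$.

*Lemma 4:* After refining, $|r_k|+\chi_1(k)$ changes by a bounded factor, up or down, in each step.

*Proof:* Call $\sigma$ *near* if $|o_\sigma|\le C\chi_1$. By (5), the other offsets are $\gg|r|+\chi_1$. The rates are bounded, so our monomials change by bounded factors per step. The equation $r_{k+1}=A_\sigma r_k+o_\sigma(k)$ then forces the cell of $x_k$ to be near, which gives the upper bound.

Suppose that $|r_{k+1}|+\chi_1=o(|r_k|)$ at some $k$ away from the ends. Consider the indices $k-2n\le i\le k$. By the upper bound, $\chi_1=o(|r_i|)$ for all of them. Fix a constant $M\ge1$, and consider the connected set

$$|y|\le M\max_i|r_i|,\qquad k-2n\le t\le k.$$

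On it, the continuous function $|\nabla\psi|$ is $O(\max|r_i|)$ in near cells and $\gg\max|r_i|$ in the others. So only near cells occur. Hence $\Psi=\psi(\cdot,k)-\psi(0,k)$ satisfies $\nabla\Psi(r_i)=r_{i+1}+O(\chi_1)$.

For a unit vector $v$, the function $F(\varrho)=\Psi(\varrho v)$ satisfies $F_\varrho-\varrho F_{\varrho\varrho}=O(\chi_1)$. Integration gives a number $q(v)$ with

$$F_\varrho=q(v)\varrho+O(\chi_1),\qquad F=\tfrac12q(v)\varrho^2+O(\chi_1\varrho).$$

Put $v_i=r_i/|r_i|$ and $\theta_i=|r_{i+1}|/|r_i|$. Since $0\le v^TA_\sigma v\le\kappa|A_\sigma v|^2$, we have $|q(v_i)|\le C(\theta_i^2+\chi_1/|r_i|)$. For $i<k$, the gradient inequality for the convex function $\Psi$ at $r_i$, tested at $M|r_i|v_j$, gives

$$\theta_i\,v_{i+1}^Tv_j\le C\Big[M\Big(\theta_j^2+\frac{\chi_1}{|r_j|}\Big)+\frac{\theta_i^2}M+\frac{\chi_1}{|r_i|}\Big] \tag{6}$$

with $C$ independent of $M$. Here $\theta_i\le C$, $\chi_1/|r_i|=o(\theta_i)$, and $\theta_k\to0$.

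Take $M$ large and $j=i+1$. We obtain $\theta_{k-1}\to0$, and then $\theta_i=o(\theta_{i+1})$ for $i\le k-2$. For $j\le i$, (6) now gives $v_{i+1}^Tv_j\le o(1)$. In the limit we have $2n+1$ unit vectors in $\mathbb R^n$ with pairwise nonpositive inner products, which is impossible. ■

By Lemma 4, we can fix a constant $\lambda_*>1+\log\kappa$ with the following property. For every cutoff $\chi\ge\chi_1$ and every $L\ge1$, the norm of

$$X_k=(r_k,\,L\chi(k))\in\mathbb R^{n+1}$$

changes by a factor of at most $e^{\lambda_*-1}$ per step.

### C. Energy in a Frame

*Definition 3:* The *resonances* are the monomials $|t|^ae^{\lambda t}$ with $\lambda\in\bar Z\cup\{\pm\lambda_*\}$, $a\in\frac12\mathbb Z$, and $|a|\le\dim\mathcal W+2$. They are ordered by their logarithmic derivatives. Given an integer $J$, the *frames* are the monomials $\pi^{1-i/J}\bar\pi^{i/J}$, where $\pi,\bar\pi$ are adjacent resonances and $0\le i\le J$.

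We choose $J$ first and $L$ later. The constants $C_0,c_0$ depend on neither. The constants $C,c$ may depend on $J$, but not on $L$.

For each $\sigma$, use orthonormal eigencoordinates of $A_\sigma$, with eigenvalues $\alpha_j$. The recursion

$$\eta(t+1)=\alpha_j\eta(t)+o_{\sigma j}(t)$$

has a solution $\eta_{\sigma j}\in\mathcal V$, namely an affine function of $t$ minus the $j$th coordinate of $\xi$. If $\alpha_j>0$, use a basis from Lemma 2 that contains $\alpha_j^t$, and delete that term. A nonzero $\eta=\eta_{\sigma j}$ then has $|(\eta/\alpha_j^t)^\dagger|\ge1/2$. Consequently, also when $\alpha_j=0$,

$$B:=\frac{\eta(t+1)}{\eta(t)}-\alpha_j\quad\text{satisfies}\quad |B|\ge\frac c{|t|},\quad |B'|\le\frac C{|t|}. \tag{7}$$

For $S\subseteq\{1,\dots,n\}$, let $\eta_\sigma^S$ have coordinates $\eta_{\sigma j}$ on $S$ and 0 elsewhere. For a frame $f=|t|^ae^{\lambda t}$, put

$$h_{\sigma,S}=|t|\Big[\tfrac12e^\lambda(1+a/t)|\eta_\sigma^S|^2-\psi_\sigma(\eta_\sigma^S,t)\Big]\in\mathcal W.$$

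The *scales* of $f$ are the nonzero functions $|\eta_{\sigma j}|$ and $|h_{\sigma,S}-h_{\sigma',S'}|^{1/2}$. By Lemma 2, each scale $z$ is $\simeq$ a multiple of a resonance, whose rate we call $\lambda_z$. Put

$$\tilde z=z/f,\qquad \Theta=\max(1,|(\lambda_z-\lambda)t|).$$

Either $\Theta=1$ or $\Theta\to\infty$. Let $\chi$ be the cutoff of $\chi_0$, $\chi_1$, and the leading monomials of all $z\Theta^{\pm2}$, over all frames. By (5), $\chi\ge\chi_1$. This fixes $X_k$.

Call $z$ *small* if $z\Theta^2\le2\chi$, and *large* if $z\Theta^{-2}\gg|r|+\chi$. Call it *steady* if it is $\simeq$ a multiple of $f$.

Fix a frame $f$ and put $\rho_k=X_k/f(k)$. Let $w$ interpolate $|\rho_k|$ linearly, and let $s=|t||\rho_{k+1}-\rho_k|$ on $[k,k+1)$. There $w$ is comparable to both $|\rho_k|$ and $|\rho_{k+1}|$, and $|w'|\le s\le C|t|w$. Define

$$\epsilon^2=o(1)e^{-d}+\sum_{z\text{ small, not steady}}\Theta^2\tilde z/w\ \le\ C/L$$

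where the first term dominates the negligible functions that occur below.

Let $\Gamma_+=(f/\pi)^\dagger$ for the nearest resonance $\pi$ strictly below $f$, and $\Gamma_-=(\pi/f)^\dagger$ for the nearest one strictly above. If there is none, use $|t|$. Each $\Gamma_\pm$ is constant or asymptotically proportional to $|t|$, and $c\le\Gamma_\pm\le C_0|t|$.

*Lemma 5:* Suppose that every scale of $f$ is small or large, and that $L$ is large. After refining, there are a Lipschitz function $U$ and a set $V\ni0$ of at most $m+1$ constants, each of modulus at most $Cw^2/L$, such that almost everywhere

$$U'\le-\tfrac14s^2+C\epsilon^2w^2 \tag{8}$$

$$\operatorname{dist}(U,V)\le C(s^2+\epsilon^2w^2),\qquad |U|\le Csw+Cw^2/L. \tag{9}$$

Moreover, at almost every time, either $s\ge c\tilde z$ for a large scale $z$, or

$$\pm U\le C_0s^2/\Gamma_\pm+Cw^2/L\quad\text{for both signs.} \tag{10}$$

*Proof:* Put $\mu=f(t+1)/f(t)$ and $\alpha_0=\chi(t+1)/\chi(t)$. For $\rho=(y,y_0)$, define

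$$G(\rho,t)=|t|\Big[\tfrac12|\rho|^2-\frac{\psi(fy,t)}{f^2\mu}-\frac{\alpha_0y_0^2}{2\mu}\Big].$$

Then $\rho_{k+1}=\rho_k-\nabla G(\rho_k,k)/|k|$. Since $\psi$ is convex with a $\kappa$-Lipschitz gradient, the drop $D_k=G(\rho_k,k)-G(\rho_{k+1},k)$ satisfies

$$(\tfrac12-o(1))s^2\le|t|D_k\le C_0s^2\quad\text{on }[k,k+1). \tag{11}$$

*Step 1 (single modes).* In cell $\sigma$, the function $G$ is a function of $t$ plus $\sum_{j=0}^n(\frac12\Lambda_jy_j^2+g_jy_j)$. Put $\beta_j=\eta_{\sigma j}/f$, $\beta_0=0$, and $\hat\beta_j=|t|(\beta_j(t+1)-\beta_j(t))$. Then

$$\Lambda_j=|t|(1-\alpha_j/\mu),\qquad g_j=-\hat\beta_j-\Lambda_j\beta_j.$$

Call mode $j$ *neutral* if $\alpha_j^t$, or $\chi$ when $j=0$, is $\simeq$ a multiple of $f$. Then $\Lambda_j$ and $\Lambda_j'$ are negligible. For any other mode, expanding $\mu=e^\lambda(1+1/t)^a$ gives

$$c\le|\Lambda_j|\le C_0|t|,\qquad |\Lambda_j'|\le C|\Lambda_j|,\qquad \Lambda_j'=o(\Lambda_j^2)$$

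and either $\Lambda_j\ge\Gamma_+/C_0$ or $-\Lambda_j\ge\Gamma_-/C_0$.

Let $S$ be the set of $j\ge1$ for which $|\eta_{\sigma j}|$ is zero or small. Define the *level* $H_\sigma=h_{\sigma,S}/(f^2\mu)$. Up to a term that, with its derivative, is $O(w^2/|t|)$, we have $G-H_\sigma=\sum\varphi_j$, where

$$\varphi_j=\begin{cases}\frac12\Lambda_j\zeta_j^2-\hat\beta_j\zeta_j,\quad \zeta_j=y_j-\beta_j,& j\in S\cup\{0\}\\[2pt] \frac12\Lambda_jy_j^2+g_jy_j,&\text{otherwise.}\end{cases}$$

Put $p_j=\partial\varphi_j/\partial y_j$. We claim that, for fixed $\rho$ with $|\rho|\le Cw$,

$$\begin{aligned}|\varphi_j|&\le C\min(p_j^2,|p_j|w)+C\epsilon^2w^2\\ |\partial_\tau\varphi_j|&\le(C/L)p_j^2+C\epsilon^2w^2\\ |\partial_tp_j|&\le C_0|p_j|+C\epsilon^2w.\end{aligned} \tag{12}$$

In the first case, $|\zeta_j|\le Cw$, and $\beta_j',\hat\beta_j,\hat\beta_j'$ are $O(\epsilon^2w)$. Omitting the index,

$$p=\Lambda\zeta-\hat\beta,\qquad \partial_\tau p=\Lambda'\zeta-\Lambda\beta'-\hat\beta',\qquad \partial_\tau\varphi=\tfrac12\Lambda'\zeta^2-p\beta'-\hat\beta'\zeta.$$

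These formulas give (12), and also $\pm\varphi_j\le C_0p_j^2/\Gamma_\pm+C\epsilon^2w^2$.

In the second case, $|\beta|\gg\Theta^2w$ and $g=-|t|B\beta/\mu$. By (7), $|g|\ge c|\beta|$ and $|g'|\le C_0\Theta|g|$. Also $|\Lambda|\le|g/\beta|+C\Theta$. Hence $|g|\gg(|\Lambda|+\Theta)w$ and $p=(1+o(1))g$, and (12) follows.

*Step 2 (interpolation).* On $[k,k+1)$, define

$$E(t)=G(\rho_{k+1},t)+(k+1-t)D_k.$$

This function is continuous and piecewise smooth. The gradient $p=\nabla G(\rho_{k+1},t)$ is continuous across cells, and $|p|\le C_0s$ at $t=k$. By (12) and Gronwall's inequality, $|p|\le C_0s+C\epsilon^2w$ throughout the step.

Let $\sigma$ be the cell in which $G(\rho_{k+1},t)$ is evaluated. For large $L$, (11) and (12) give

$$(E-H_\sigma)'\le-\tfrac13s^2+C\epsilon^2w^2,\qquad |E-H_\sigma|\le C\min(s^2,sw)+C\epsilon^2w^2. \tag{13}$$

If some $z=|\eta_{\sigma j}|$ is large, then $s\ge c\tilde z$. Otherwise $E-H_\sigma$ obeys the bounds in (10).

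*Step 3 (one level).* A nonzero difference of levels has the form $\Delta=\pm\tilde z^2/\mu$. If $z$ is small, then $\Delta'=O(\epsilon^2w^2)$ and $\Delta=v+O(\epsilon^2w^2)$ for a constant $v$ with $|v|\le Cw^2/L$. Here $v=0$ unless $z$ is steady. If $z$ is large, then $|\Delta'|\le C\Theta|\Delta|=o(\Delta^2/w^2)$, and (13) gives

$$|E-H_\sigma|\ge|\Delta|/4\quad\Longrightarrow\quad s\ge c|\Delta|/w\ge\tilde z\gg w,\quad \Delta'=o(s^2). \tag{14}$$

Group levels whose differences are zero or have small scales, and choose one representative per group. The representatives keep their order on the block. Suppose that $E$ lies in the middle third between two adjacent representatives. Then (14) applies to each large difference between $H_\sigma$ and these two, and at least one of those differences is large. By (13), $E$ minus the midpoint is decreasing there.

So each midpoint is crossed at most once. After refining, one representative $H$ is always nearest to $E$. Put $U=E-H$, and let $V$ consist of 0 and the constants $v$ of the differences $H_\sigma-H$ within its group.

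For $H_\sigma$ in this group, the assertions follow from Step 2. For any other $\sigma$, we have $|U|\le2|E-H_\sigma|$, and (14) applies to $\Delta=H_\sigma-H$. The assertions follow again. ■

### D. Growth of the Remainder

Let $\mathsf X(t)$ interpolate $|X_k|$ log-linearly, and put $Y=\mathsf X/f$. This function is comparable to $w$.

*Definition 4:* Given constants $c_0$ and $R$, the frame $f$ is *falling* if

$$Y(\tau)\le\exp\Big(-c_0\int_{\tau-R}^\tau\Gamma_+\Big)\max_{[\tau-R,\tau]}Y$$

whenever the window lies in the block. It is *rising* if the same holds with $\Gamma_-$ and the window $[\tau,\tau+R]$.

*Lemma 6:* For a suitable $c_0>0$ independent of $J$, and for large $L$ and $R$, every frame is falling or rising after refining.

*Proof:* Suppose first that a scale $z$ is neither small nor large. By (5), $\Theta\to\infty$ and $c\tilde z\Theta^{-2}\le w\le\tilde z\Theta^2$. If $\lambda_z<\lambda$, then $\tilde z^\dagger=-(1+o(1))\Theta$ and $\Theta\ge\Gamma_+/2$, so $f$ is falling. If $\lambda_z>\lambda$, it is rising.

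Otherwise Lemma 5 applies. Fix a small $\theta>0$, and then take $L$ large. Where $|U|\ge\theta w^2/2$, (8) and (9) give $s^2\ge c\theta w^2$ and $U'\le-s^2/8$. If also $|U|\le2\theta w^2$, then

$$(U/w^2)'\le-\frac{s^2}{8w^2}+\frac{4\theta s}w<0.$$

So $U/w^2$ crosses each of $\pm\theta$ at most once. After refining, one of three cases holds throughout.

*Case 1: $|U|\le\theta w^2$.* We show that this is impossible. Let $\bar\epsilon\ge\epsilon$ be positive and Lipschitz, with $\bar\epsilon^2\le C/L$ and $|\bar\epsilon'|\le\bar\epsilon$. Put $y=\bar\epsilon w$ and

$$\Phi=\sum_{v\in V}\frac{U-v}{\sqrt{|U-v|+y^2}}.$$

Direct differentiation and (9) give $c/(s+y)\le\partial_U\Phi\le C/y$ and $|\partial_y\Phi|\le C$. With (8), this yields $\Phi'\le-cs+Cy$. Since $|\Phi|\le C\sqrt\theta\,w$, we get $(\Phi/w)'\le-cs/w+C\bar\epsilon$ for small $\theta$. Hence, on every subinterval,

$$\int\frac sw\,d\tau\le C+C\int\bar\epsilon\,d\tau. \tag{15}$$

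First take $\bar\epsilon^2=C/L$. Then $\log w$ varies by at most $C+CL^{-1/2}|\tau_1-\tau_2|$ between any two times. For a small scale that is not steady, $q=\Theta^2\tilde z$ has $|q^\dagger|\ge c$, and $q\le Cw$ at both ends of the block. For large $L$, it follows that $\epsilon^2\le Ce^{-cd}$, where we may take $c\le1$. A second use of (15), with $\bar\epsilon^2=\min(C/L,Ce^{-cd})$, gives $\int s/w\le C$.

Trim the ends, cut the block into a slowly growing number of blocks, and choose the one with the least integral. On it, $\int s/w$, $\epsilon$, and $\int\epsilon^2$ tend to 0. Thus $\rho_k$ is constant up to $o(w)$, and so is every small $\beta_j$.

Choose a time with $s=o(w)$, and let $\sigma$ be its cell in Step 2. Then $p=o(w)$, so no $|\eta_{\sigma j}|$ is large. For a mode $j\ge1$ that is not neutral, $\zeta_j=o(w)$ at that time, and hence on the block. So $\eta_{\sigma j}$ approximates the $j$th coordinate of $r$ within $o(|X|)$. For a neutral mode, a multiple of $\alpha_j^t$ does the same.

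We have found $\eta\in\mathcal V^n$ with $|r-\eta|=o(|X|)$. Along a subsequence, $|r|/|X|$ tends to a constant, which is nonzero by (5). This contradicts Lemma 3.

*Case 2: $U\ge\theta w^2$.* Here $U'\le-s^2/8$ and $U\le Csw$. Consider a window $[\tau-R,\tau]$ with $R\ge3$, and let $W$ be the maximum of $w$ on its first unit interval. There $U'\le-cU^2/W^2$, so $U\le CW^2$ at the end of that interval. Hence $\int s^2\le CW^2$ over the rest of the window.

At almost every remaining time, one of the following holds.

1) Inequality (10) holds, and so $U\le C_0s^2/\Gamma_+$.
2) We have $s\ge c\tilde z$ for a large scale with $\lambda_z<\lambda$. Then $s\gg\Gamma_+w$, which gives the same inequality.
3) We have $s\ge c\tilde z$ for a large scale with $\lambda_z\ge\lambda$. Then $\tilde z^\dagger\ge-C$, so $s\gg W$. These times have measure $o(1)$.

Thus $\log U$ decreases at rate at least $\Gamma_+/C_0$ on a set that carries at least a quarter of $\int_{\tau-R}^\tau\Gamma_+$. For a suitable $c_0$, we obtain

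$$w(\tau)\le CW\exp\Big(-2c_0\int_{\tau-R}^\tau\Gamma_+\Big)$$

with $C$ independent of $R$. For large $R$, the frame is falling.

*Case 3: $U\le-\theta w^2$.* Reverse $\tau$ and the sign of $U$ in Case 2. The frame is rising. ■

*Proof of Theorem 1:* Take $J>2/c_0$. By the choice of $\lambda_*$, the function $Y$ is decreasing in the highest frame and increasing in the lowest. So the highest frame is falling and the lowest is rising. There are therefore adjacent frames, $f$ above $\bar f$, with $f$ falling and $\bar f$ rising.

They lie between two adjacent resonances, whose ratio has logarithmic derivative $\Gamma>0$. We have $(f/\bar f)^\dagger=\Gamma/J$ and $\Gamma_+(f)+\Gamma_-(\bar f)>\Gamma$.

Suppose that $\Gamma_+(f)\ge\Gamma/2$. Since $1/J<c_0/2$, each value of $\mathsf X/\bar f$ is strictly smaller than some value in the preceding window. Since $\bar f$ is rising, it is also strictly smaller than some value in the following window. This is impossible at a maximum point over an interval of length $2R$.

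If $\Gamma_-(\bar f)\ge\Gamma/2$, the same argument applies to $\mathsf X/f$. ■

## IV. The Neural Network and Its Convergence

### A. Convergence Analysis

The *status* of a sample at step $k$ of (3) records whether its entry of $v_k$ is 0, is $c$, or lies strictly between them.

*Theorem 2:* Fix $0<\vartheta<1$. Let $\hat K$ be any symmetric matrix with $\gamma\|\hat K\|\le\vartheta$, and let $h\in(0,\vartheta]\cup\{1\}$. For every initial point, the following hold.

1) The statuses change at most $N_1(l,\vartheta)$ times.
2) For all large $k$, we have $u_k=u^*+\sum_j\alpha_j^kd_j$, a finite sum with vectors $d_j$ and $0<\alpha_j<1$. The limit $u^*$ is a stationary point of (1), and it is optimal if $\hat K\succeq0$.
3) For rational data, it is decidable whether a given sample ever has a given status.

The same holds for the standard SVM, in which $\Omega$ is intersected with $\{y^Tu=0\}$.

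*Proof:* Apply Proposition 1 and Theorem 1, with $m$ bounded in terms of $l$. After the first step of a stretch, each coordinate of $v_k=u_k+(u_{k+1}-u_k)/h$ is a combination of $1$, $k$, and at most $l$ powers $\alpha_j^k$ with $\alpha_j>0$. It therefore takes each of the values 0 and $c$ either always or at most $l+1$ times. This proves 1).

The last stretch is infinite, and the orbit is bounded. So only the constant term and terms with $\alpha_j<1$ occur. The limit is a fixed point of (3), which proves 2).

By 2), the orbit eventually stays in one cell. At each step and for each cell, test whether the affine recursion of that cell would stay in it forever. This asks for the signs of exponential polynomials with positive algebraic bases, which are determined by their dominant terms beyond a computable index. The test eventually succeeds, and all later statuses are then determined in the same way. This proves 3). ■

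*Corollary 1:* For each method in Proposition 1, every affine function of the iterate changes sign a number of times bounded in terms of $n$, $m$, and $\vartheta$. In particular, the signed support of iterative soft thresholding for a Lasso in $n$ variables changes a number of times bounded in terms of $n$ and $\vartheta$.

*Proof:* Count zeros on each stretch as above. For the Lasso, $m=3^n$. ■

### B. Comparison With the Sequential Method

*Lemma 7:* Let $M\succ0$, a vector $q$, and a bounded set be given. There is an instance of (1) with one extra variable, a positive definite kernel, and $\|\hat K\|$ arbitrarily close to $\|M\|$, with the following property. If the extra variable starts at $c$ and the others remain in that set, then (2) and (3) act on them as they do for

$$\min_{u\ge0}\ \tfrac12u^TMu-q^Tu.$$

*Proof:* Put $g=\mathbf 1-q$ and

$$\hat K=\begin{bmatrix}1/(2c)&g^T/c\\ g/c&M\end{bmatrix}.$$

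For large $c$, this matrix is positive definite. The gradient at $(c,u)$ is $(-\frac12+g^Tu/c,\ Mu-q)$. So the first variable stays at $c$, and the other upper bounds are inactive. For any labels and small $T>0$, the kernel $K_{ij}=y_iy_j\hat K_{ij}-T$ is positive definite. ■

Siegelmann and Sontag [15] constructed a rational network $x\mapsto P_{[0,1]^n}(Ax+a)$ that simulates a universal Turing machine. In particular, it is undecidable, given a rational initial state, whether a designated coordinate ever becomes nonzero. Šíma *et al.* [16] simulated such networks with symmetric weights and an external clock. Below, the update order supplies the clock, and the energy is strictly convex.

*Theorem 3:* There is a fixed rational instance of (1), with $\hat K\succ0$, for which the following problem is undecidable. Given a rational initial point, does (2) ever make a designated multiplier positive?

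*Proof:* We first write one step of the network of [15] as three maps

$$d\mapsto(\theta_i-B_id)_+,\qquad i=0,1,2$$

with entrywise nonnegative matrices $B_i$. Start from $d=(x,\mathbf 1-x)$. Every affine function of $x$ is a constant minus a nonnegative combination of these entries. So the first map can produce $((\mathbf 1-v)_+,v_+)$, where $v=Ax+a$. The second map, $d\mapsto(\mathbf 1-d)_+$, produces $(x',\mathbf 1-x')$, where $x'$ is the next state. The third reproduces this vector by complementing it and exchanging its halves. Let $d_0,d_1,\ldots$ be the resulting sequence. It is bounded uniformly over all initial states.

Take three groups of variables $(\alpha,\beta,d)\in\mathbb R\times\mathbb R\times\mathbb R^{2n}$, indexed modulo 3. For a small rational $\delta>0$, put $\varepsilon=\delta^2/(1-\delta)$ and

$$F_i(\alpha,\beta,d)=\big(\varepsilon(\alpha-\beta),\ \varepsilon(\beta-\alpha),\ \delta^2(\alpha\theta_i-B_id)\big).$$

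Let the symmetric matrix $W$ have the block $F_i$ from group $i$ to group $i+1$, its transpose in the other direction, and zero diagonal blocks. Then $M=I-W\succ0$, since $\|W\|=O(\delta^2)$. Apply Lemma 7 with $q=0$.

Order the variables so that the $j$th group update concerns group $i=-j\bmod3$. Its result is

$$z_j=(F_{i-1}z_{j-2}+F_i^Tz_{j-1})_+.$$

We claim that

$$z_{2k}=\delta^{2k}(1,0,d_k),\qquad z_{2k+1}=\delta^{2k+1}(0,1,0)$$

if this holds initially for $k=0$. By substitution, the next two vectors before clipping are

$$\delta^{2k+2}\big(1,\,-1,\,\theta_k-B_kd_k\big),\qquad \delta^{2k+3}\big(-1+\delta\theta_{k+1}^Td_{k+1},\ 1,\ -\delta B_{k+1}^Td_{k+1}\big).$$

For small $\delta$, their positive parts are as claimed. Two sweeps of (2) therefore perform one step of the universal network exactly, up to a positive factor. ■

**TABLE I.** The two solvers for (1), with (3) under the hypotheses of Theorem 2.

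| Method | Changes of the support vectors | Does a given sample ever become one? |
|---|---|---|
| Parallel (3) | At most $N_1(l,\vartheta)$ | Decidable |
| Sequential (2) | Can be infinite | Undecidable |

## V. Examples

### A. The Step Restriction Is Needed

In Lemma 7, take $q=0$ and the $2\times2$ matrix $M$ with unit diagonal and off-diagonal entries $-\varepsilon$. With $\gamma=h=1$, the iterates from $(1,0)$ are $(0,\varepsilon),(\varepsilon^2,0),\ldots$. The support alternates forever, although $\gamma\|\hat K\|$ is arbitrarily close to 1.

### B. The Bound Is at Least Exponential

We combine Telgarsky's tent maps [17] with a separation of scales like the one used in [18]. Let $\gamma=1/4$ and $h=1$. Starting from zero, iterate

$$z_0\leftarrow z_0+\gamma\delta(1-z_0)$$

$$a_j\leftarrow\big((1-\gamma)a_j+\gamma z_{j-1}\big)_+,\qquad b_j\leftarrow\big((1-\gamma)b_j+\gamma(z_{j-1}-\tfrac12)\big)_+$$

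in parallel for $1\le j\le k$, where $z_j=2a_j-4b_j$.

The last two updates are contractions with slowly varying inputs. By induction, $z_j$ is within $O_k(\delta)$ of the $j$th iterate of the tent map at $z_0$. For small $\delta$, the argument of the last clipping therefore changes sign strictly at least $2^{k-1}$ times.

This iteration has the form $U\leftarrow(U-\gamma(BU-\beta))_+$, with $B$ lower triangular and diagonal $(\delta,1,\dots,1)$. Put

$$M_{ij}=M_{ji}=\varepsilon^{i-j}B_{ij}\quad(i\ge j),\qquad q_i=\varepsilon^i\beta_i.$$

In the variables $U_i=\varepsilon^{-i}u_i$, the iteration for $(M,q)$ tends to the one above as $\varepsilon\to0$. For small $\varepsilon$, the sign changes persist and $M\succ0$. Lemma 7 gives $N_1(l,1/2)\ge2^{l/2-2}$ for $l=2k+2$.

## VI. Discussion

Theorem 2 bounds the number of changes of the support vectors. The time of the last change still depends on the data, and a multiplier that tends to zero may stay positive at every step.

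The proof gives no explicit value of $N$. It assumes a constant step. At the endpoint $\gamma\|\hat K\|=1$, uniformity in the data remains open. The network of [1] is covered once its objective is scaled so that $\gamma\|\hat K\|\le\vartheta$, which leaves its equilibria unchanged. Theorem 3 is a statement about exact arithmetic and a fixed cyclic order.

## VII. Conclusion

Iterating the gradient of a convex piecewise quadratic function produces boundedly many affine stretches, under the spectral condition of Definition 1. For the SVM, with or without a penalty on the bias, parallel training therefore revises its support vectors a number of times that is bounded independently of the data values. Sequential training of the same dual problem has no such bound and can carry out arbitrary computations.
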